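\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{bbm}
\usepackage[utf8]{inputenc}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\kr}{\kappa_r}
\newcommand{\ka}{\kappa_a}
\newcommand{\kd}{\kappa_d}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{An Elementary Proof of the Series Solution for the Linear Synaptic Channel With Re-uptake and Reversible Receptor Binding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Diffusive Molecular Communication (DMC) across a synapse, the received signal is shaped by presynaptic re-uptake and by reversible binding to postsynaptic receptors.
Lotter, Ahmadzadeh, and Schober described these effects by a linear, one-dimensional diffusion problem and obtained a series solution by Laplace inversion.
In this paper, we give a short, self-contained proof that their series is the unique classical solution, with the point release understood in the sense of distributions.
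The proof covers their whole parameter range: any positive adsorption coefficient, any nonnegative re-uptake coefficient and desorption rate, and any release position, including the two membranes.
One explicit phase function locates, normalizes, and counts the modes of the channel.
Their completeness then follows from a one-line inequality and a count of linear equations.
No contour integral, spectral theorem, oscillation theory, or Fourier series is needed.
The same argument yields the series for the channel impulse response (CIR).
\end{abstract}

\section{Introduction}
Neurons signal to each other by releasing molecules that diffuse across the synaptic cleft.
The synapse is therefore a natural example of Diffusive Molecular Communication (DMC) and a template for synthetic systems \cite{nakano13}.
How long one release interferes with the next depends on how quickly the presynaptic neuron takes molecules back up, and on how often they bind to and unbind from the postsynaptic receptors.

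A diffusion model of the cleft with re-uptake and irreversible binding was studied in \cite{khan17}.
Lotter, Ahmadzadeh, and Schober \cite{lotter20} allowed the binding to be reversible.
Their main result, \cite[Proposition~1]{lotter20}, is an explicit series for the molecule concentration, from which they obtain the channel impulse response (CIR).
Later models add glial uptake and spillover \cite{lotter20b} or receptor saturation \cite{lotter21}.

The derivation sketched in \cite{lotter20} follows \cite[Ch.~14]{carslaw86}.
It computes a lengthy expression for the Laplace transform of the concentration and sums its residues.
To turn this into a full proof, one must also show that the nonzero poles are real and simple, bound the integrals over the closing arcs, and establish uniqueness.

Other routes are known, because boundary conditions of this type also describe a solid in contact with a stirred fluid \cite{jaeger45}.
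Their common difficulty is to show that the modes of the problem are complete.
Walter \cite{walter73} and Fulton \cite{fulton77} add one coordinate to $L^2$ and construct a self-adjoint operator with compact resolvent, to which the spectral theorem applies.
A point release calls for more than mean-square convergence; for uniform convergence, see \cite{hinton79}.
For ordinary Sturm--Liouville problems, Birkhoff and Rota \cite{birkhoff60} deduce completeness from eigenfunction asymptotics and the completeness of the trigonometric system.
Closest to the present work is the method of Pr\"ufer \cite{pruefer26}, see also \cite[Ch.~8]{atkinson64}, which bounds from below the energy of a function that vanishes at the zeros of an eigenfunction.
It relies on the oscillation theorem and on an interpolation property of the eigenfunctions.

Our contribution is a complete proof of \cite[Proposition~1]{lotter20} that needs none of these results.
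We replace the zeros of an eigenfunction by the $m$ equally spaced zeros of $\cos(m\pi x/a)$, where $a$ is the cleft width.
Making a state vanish at these points and at the receptors imposes $m+1$ linear conditions, and for large $m$ the intermediate value theorem supplies $m+1$ modes with wavenumber below $m\pi/a$.
(For irreversible binding, both numbers are $m$.)
This match forces completeness.
The phase function that counts the modes also explains the long normalizing constant of \cite{lotter20}, which is the numerator of its derivative.

The individual tools are classical.
The weighted inner product is that of \cite{walter73,fulton77}, the phase is a form of Pr\"ufer's angle (cf.~\cite{binding94}), the inequality is Wirtinger's \cite[Ch.~VII]{hardy52}, and the dimension count is the one behind Courant's maximum-minimum principle \cite[Ch.~VI]{courant53}.
The simplification lies in how they are combined, and every step is proved below from calculus and linear algebra.

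Section~\ref{sec:model} recalls the model, Section~\ref{sec:cir} states the results, and Section~\ref{sec:summary} concludes.
The Appendix contains the proof.

\section{System Model}
\label{sec:model}
\subsection{Geometry and Assumptions}
We use the model of \cite{lotter20} unchanged.
The cleft is a cuboid with reflecting side walls, and the receptors form a homogeneous surface that does not saturate.
After integration over the two lateral coordinates, the concentration $C(x,t)$ obeys
\begin{equation}
C_t = D\,C_{xx}, \qquad 0\le x\le a,\quad t>0, \label{eq:pde}
\end{equation}
where $D>0$ is the diffusion coefficient, $a>0$ is the cleft width, and the subscripts $t$ and $x$ denote partial derivatives.

\subsection{Pre- and Postsynaptic Neurons}
The presynaptic membrane at $x=0$ removes molecules with re-uptake coefficient $\kr$, so that
\begin{equation}
D\,C_x(0,t) = \kr C(0,t). \label{eq:left}
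\end{equation}
The postsynaptic membrane at $x=a$ binds them with adsorption coefficient $\ka$ and releases them at desorption rate $\kd$.
If $h(t)$ is the bound amount, then
\begin{equation}
D\,C_x(a,t) = -\ka C(a,t) + \kd h(t). \label{eq:right}
\end{equation}
A unit amount is released at time $0$ at a point $x_0\in[0,a]$:
\begin{equation}
C(x,0)=\delta(x-x_0). \label{eq:init}
\end{equation}

\subsection{Channel Impulse Response}
The bound amount is the CIR.
It equals the accumulated flux into the postsynaptic membrane,
\begin{equation}
h(t) = -\int_0^t D\,C_x(a,\tau)\dd\tau. \label{eq:h}
\end{equation}

We read \eqref{eq:pde}--\eqref{eq:h} in the usual way.
A \emph{solution} is a function $C$ such that $C$, $C_t$, $C_x$, and $C_{xx}$ are continuous on $[0,a]\times(0,\infty)$, the integral in \eqref{eq:h} converges (possibly improperly at $\tau=0$), equations \eqref{eq:pde}--\eqref{eq:right} hold for $t>0$, and \eqref{eq:init} holds in the sense that
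\begin{equation}
\lim_{t\downarrow0}\int_0^a C(x,t)f(x)\dd x = f(x_0) \label{eq:weak}
\end{equation}
for every continuously differentiable $f$ on $[0,a]$.
We do not assume that $C$ has a Laplace transform.

\section{Analytical Channel Model}
\label{sec:cir}
\subsection{Molecule Concentration}
For $\alpha>0$, define
\begin{align}
P(\alpha) &= D^2\alpha^2+\kr^2, \notag\\
Q(\alpha) &= (\kd-D\alpha^2)^2+\ka^2\alpha^2, \label{eq:PQD}\\
\mathcal{D}(\alpha) &= aPQ + D\kr Q + \ka(\kd+D\alpha^2)P. \notag
\end{align}
Multiplying out the last two terms of $\mathcal{D}$ gives
\begin{multline*}
D^3\alpha^4(\ka+\kr)+\kd\kr(\ka\kr+D\kd)\\
+D\alpha^2\big(D\kd(\ka-2\kr)+\ka\kr(\ka+\kr)\big),
\end{multline*}
so $\mathcal{D}$ is the constant in \cite[eq.~(13)]{lotter20}.
The result of Lotter, Ahmadzadeh, and Schober reads as follows.

\begin{proposition}
\label{prop:main}
For all $\ka>0$, $\kr,\kd\ge0$, and $x_0\in[0,a]$, problem \eqref{eq:pde}--\eqref{eq:h} has exactly one solution, namely
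\begin{multline}
C(x,t)=\sum_{n=1}^\infty Z_n(x)Z_n(x_0)e^{-D\alpha_n^2t}\\
+\frac{\kd}{\ka+a\kd}\mathbbm{1}(\kr=0). \label{eq:series}
\end{multline}
Here $\mathbbm{1}(\cdot)$ is the indicator function,
\begin{equation}
Z_n(x)=\sqrt{\frac{2Q(\alpha_n)}{\mathcal{D}(\alpha_n)}}\,\big(D\alpha_n\cos\alpha_nx+\kr\sin\alpha_nx\big), \label{eq:Z}
\end{equation}
and $\alpha_1<\alpha_2<\cdots$ are the positive roots of
\begin{equation}
\tan(a\alpha)=\frac{D(\ka+\kr)\alpha^2-\kd\kr}{D^2\alpha^3-(\ka\kr+D\kd)\alpha}, \label{eq:roots}
\end{equation}
read with denominators cleared.\footnote{That is, an $\alpha>0$ at which both sides are infinite counts as a root. This occurs only for exceptional parameter values. It agrees with the derivation in \cite{lotter20}, where the roots arise as zeros of \cite[eq.~(37)]{lotter20}.}
\end{proposition}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

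The proof treats the free concentration and the bound amount as a single state.
Each term of \eqref{eq:series}, including the constant one when it is nonzero, is then the contribution of one member of an orthonormal family of modes.

\subsection{Channel Impulse Response}
Under the hypotheses of Proposition~\ref{prop:main}, the Appendix also shows that
\begin{equation}
h(t)=-\sum_{n=1}^\infty \frac{Z_n'(a)Z_n(x_0)}{\alpha_n^2}\big(1-e^{-D\alpha_n^2t}\big), \label{eq:cir}
\end{equation}
and that the $n$th term is $O(n^{-2})$ uniformly in $t\ge0$ and $x_0$.
This is \cite[eq.~(20)]{lotter20}, where $Z_n'$ denotes the negative of the derivative and where the exchange of summation and integration is assumed.

\section{Conclusions}
\label{sec:summary}
We have proved the series solution of the linear synaptic channel model of \cite{lotter20}, together with its uniqueness and the series for the CIR, over the full parameter range stated there.
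The residue computation is replaced by the integral of a squared cosine, and the inversion theory by a count of linear equations.
Complex roots of \eqref{eq:roots} never have to be considered, since the count shows that the real modes suffice.

\appendix

\subsection{Modes of the Channel}
Dividing $D,\kr,\ka,\kd$ by $D$ and multiplying $t$ by $D$ changes neither the problem nor the claimed formulas.
We therefore take $D=1$, and we write $w=\kd/\ka$.

A \emph{state} is a pair $v=(f,\eta)$ of a continuously differentiable real function on $[0,a]$ and a real number.
For states $v=(f,\eta)$ and $y=(g,\zeta)$, let
\begin{align*}
\langle v,y\rangle &= \int_0^a fg\dd x + w\eta\zeta,\\
\En(v,y) &= \int_0^a f'g'\dd x+\kr f(0)g(0)\\
&\qquad+\ka\big(f(a)-w\eta\big)\big(g(a)-w\zeta\big).
\end{align*}
Both forms are symmetric and positive semidefinite.
We write $\|v\|^2=\langle v,v\rangle$ and $\En(v)=\En(v,v)$.
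If $f$ is twice continuously differentiable and $v$ satisfies the boundary conditions
\begin{equation}
f'(0)=\kr f(0),\qquad f'(a)=-\ka f(a)+\kd\eta, \label{eq:bc}
\end{equation}
then integration by parts gives, for every state $y$,
\begin{equation}
\En(v,y)=\big\langle(-f'',f'(a)),\,y\big\rangle. \label{eq:green}
\end{equation}

Let $j$ be the imaginary unit.
For $\alpha>0$, define $\varphi\in[0,\pi/2)$ and $\psi\in(0,\pi)$ by
\begin{equation*}
\alpha+j\kr=\sqrt{P}\,e^{j\varphi},\qquad \kd-\alpha^2+j\ka\alpha=\sqrt{Q}\,e^{j\psi},
\end{equation*}
and define the \emph{phase} $\theta(\alpha)=a\alpha-\varphi+\psi$.
Taking the imaginary part of
\begin{equation*}
\sqrt{PQ}\,e^{j\theta}=e^{ja\alpha}(\alpha-j\kr)(\kd-\alpha^2+j\ka\alpha)
\end{equation*}
shows that \eqref{eq:roots} is the equation $\sin\theta=0$.
Moreover,
\begin{equation}
\theta'=a+\frac{\kr}{P}+\frac{\ka(\kd+\alpha^2)}{Q}=\frac{\mathcal{D}}{PQ}>a. \label{eq:dtheta}
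\end{equation}
Since $-\pi/2<\theta<a\alpha+\pi$, the roots form an infinite increasing sequence with $\alpha_n>(n-2)\pi/a$.

In this paragraph, all functions of $\alpha$ are evaluated at $\alpha_n$.
By \eqref{eq:dtheta}, definition \eqref{eq:Z} becomes
\begin{equation*}
Z_n(x)=A_n\cos(\alpha_nx-\varphi),\qquad A_n=\sqrt{2/\theta'}<\sqrt{2/a}.
\end{equation*}
As $a\alpha_n-\varphi\equiv-\psi$ modulo $\pi$, we have $Z_n(a)=\pm A_n\cos\psi$ and $Z_n'(a)=\pm A_n\alpha_n\sin\psi$, with the same sign.
Define the \emph{mode} $z_n=(Z_n,\eta_n)$ by
\begin{equation}
\eta_n=Z_n'(a)/\alpha_n^2=\pm A_n\ka/\sqrt{Q}=O(n^{-2}). \label{eq:eta}
\end{equation}
Then $Z_n'(0)=\kr Z_n(0)$ and $\ka Z_n(a)=(\kd-\alpha_n^2)\eta_n$, so $z_n$ satisfies \eqref{eq:bc}.
Integrating the squared cosine gives
\begin{align*}
\frac{2\|z_n\|^2}{A_n^2}&=a+\frac{\sin2\varphi-\sin2\psi}{2\alpha_n}+\frac{2\ka\kd}{Q}\\
&=a+\frac{\kr}{P}-\frac{\ka(\kd-\alpha_n^2)}{Q}+\frac{2\ka\kd}{Q}=\theta',
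\end{align*}
that is, $\|z_n\|=1$.

If $\kr=0<\kd$, we add the constant mode $z_0=(Z_0,Z_0/w)$, with $Z_0=\sqrt{\kd/(\ka+a\kd)}$ and $\alpha_0=0$.
It too satisfies \eqref{eq:bc} and has norm $1$.
Sums over $n$ now run over all modes, so that in every case the right-hand side of \eqref{eq:series} is $\sum_n Z_n(x)Z_n(x_0)e^{-\alpha_n^2t}$.

Each mode satisfies $(-Z_n'',Z_n'(a))=\alpha_n^2z_n$.
Hence, by \eqref{eq:green},
\begin{equation}
\En(z_n,y)=\alpha_n^2\langle z_n,y\rangle \label{eq:eigen}
\end{equation}
for every state $y$.
The $\alpha_n^2$ are distinct and both forms are symmetric, so the modes are orthonormal.

\subsection{Completeness by Counting}
\begin{lemma}
\label{lem:exp}
Let $v=(f,\eta)$ be a state and let $c_n=\langle v,z_n\rangle$.
Then $\sum_n|c_n|<\infty$, and $f=\sum_n c_nZ_n$ uniformly on $[0,a]$.
\end{lemma}

\begin{IEEEproof}
Let $\beta=m\pi/a$, where $m$ is a large integer.
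Call a state $y=(g,\zeta)$ \emph{pinned} if $g$ vanishes at the $m$ zeros of $\cos\beta x$ in $[0,a]$ and $w\zeta=0$.
This amounts to $M=m+\mathbbm{1}(\kd>0)$ linear conditions.
Away from these zeros,
\begin{equation*}
(g')^2-\beta^2g^2=(g'+\beta g\tan\beta x)^2-(\beta g^2\tan\beta x)'.
\end{equation*}
If $y$ is pinned, then $g\tan\beta x$ is bounded, and $g^2\tan\beta x$ tends to $0$ at each of the zeros and at both ends of $[0,a]$.
Integrating, we obtain Wirtinger's inequality in the form
\begin{equation}
\En(y)\ge\int_0^a(g')^2\dd x\ge\beta^2\|y\|^2\quad\text{for pinned }y. \label{eq:wirt}
\end{equation}

Next, at least $M$ modes have $\alpha_n<\beta$.
Indeed, $\theta-a\alpha\to\pi$ as $\alpha\to\infty$, so $\theta(\beta)>m\pi$ for all large $m$, whereas
\begin{equation*}
\theta(0+)=\tfrac{\pi}{2}\mathbbm{1}(\kd=0)-\tfrac{\pi}{2}\mathbbm{1}(\kr>0).
\end{equation*}
Thus $\theta$ takes the values $\pi,2\pi,\dots,m\pi$ on $(0,\beta)$.
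If $\kd>0$, there is one more mode: for $\kr>0$ the phase also takes the value $0$, and for $\kr=0$ we have $z_0$.

Now consider the remainder $\rho=v-\sum_{\alpha_n<\beta}c_nz_n$.
It is orthogonal to the subtracted modes with respect to $\langle\cdot,\cdot\rangle$ and, by \eqref{eq:eigen}, with respect to $\En$.
In particular,
\begin{equation}
\En(v)=\En(\rho)+\sum_{\alpha_n<\beta}\alpha_n^2c_n^2. \label{eq:pyth}
\end{equation}
The combination $y=b\rho+\sum_{\alpha_n<\beta}b_nz_n$ has more than $M$ free coefficients, so we can choose them, not all zero, such that $y$ is pinned.
Then \eqref{eq:wirt} reads
\begin{equation*}
b^2\big(\beta^2\|\rho\|^2-\En(\rho)\big)+\sum_{\alpha_n<\beta}b_n^2(\beta^2-\alpha_n^2)\le0.
\end{equation*}
This would be impossible if $\beta^2\|\rho\|^2>\En(\rho)$.
Therefore
\begin{equation}
\|\rho\|^2\le\frac{\En(\rho)}{\beta^2}\le\frac{\En(v)}{\beta^2}\to0\quad\text{as }m\to\infty. \label{eq:rem}
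\end{equation}

Finally, \eqref{eq:pyth} gives $\sum_n\alpha_n^2c_n^2\le\En(v)$.
Since $\sum_{n\ge1}\alpha_n^{-2}<\infty$, the Cauchy--Schwarz inequality yields $\sum_n|c_n|<\infty$.
As $|Z_n|\le\sqrt{2/a}$, the series $\sum_nc_nZ_n$ converges uniformly to a continuous function, which equals $f$ by \eqref{eq:rem}.
\end{IEEEproof}

\subsection{Time Domain Solution}
\emph{Uniqueness.}
Let $C$ be a solution.
For $t>0$, the state $u(t)=(C(\cdot,t),h(t))$ satisfies \eqref{eq:bc}, and its time derivative is $(C_{xx},-C_x(a,t))$.
By \eqref{eq:green} and \eqref{eq:eigen},
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}\langle u,z_n\rangle=-\En(u,z_n)=-\alpha_n^2\langle u,z_n\rangle.
\end{equation*}
By \eqref{eq:weak} and $h(0+)=0$, we have $\langle u,z_n\rangle\to Z_n(x_0)$ as $t\downarrow0$.
Hence $\langle u(t),z_n\rangle=Z_n(x_0)e^{-\alpha_n^2t}$, and Lemma~\ref{lem:exp} applied to $u(t)$ gives \eqref{eq:series}.

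\emph{Existence.}
For $t>0$, define
\begin{equation*}
u(t)=\big(C(\cdot,t),H(t)\big)=\sum_nZ_n(x_0)e^{-\alpha_n^2t}z_n.
\end{equation*}
The amplitudes $A_n$ are bounded and $\alpha_n>(n-2)\pi/a$, so this series may be differentiated term by term any number of times.
Thus $C$ is smooth and satisfies \eqref{eq:pde}, $u(t)$ satisfies \eqref{eq:bc}, and $H'(t)=-C_x(a,t)$.
By \eqref{eq:eta}, the series for $H$ converges uniformly on $t\ge0$.
The integral \eqref{eq:h} therefore converges and equals $h(t)=H(t)-H(0)$, which is \eqref{eq:cir}.

For any state $v=(f,\eta)$, Lemma~\ref{lem:exp} gives, as $t\downarrow0$,
\begin{equation*}
\langle u(t),v\rangle=\sum_nc_nZ_n(x_0)e^{-\alpha_n^2t}\to\sum_nc_nZ_n(x_0)=f(x_0).
\end{equation*}
The choice $v=(f,0)$ yields the initial condition \eqref{eq:weak}.
The choice $v=(0,1)$ yields $wH(0)=0$, so $\kd H=\kd h$, and \eqref{eq:bc} for $u(t)$ becomes \eqref{eq:left} and \eqref{eq:right}.
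Hence $C$ is a solution, and Proposition~\ref{prop:main} is proved.

\end{document}
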